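\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\task}{\mathbb{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nat}{\mathsf{Nat}}
\DeclareMathOperator{\err}{err}

\title{For a Few Lines Less: A Short Proof of the Trichotomy of\\
Watermarks, Adversarial Defenses and Transferable Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
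G{\l}uch, Turan, Nagarajan and Pokutta showed that every efficiently learnable
classification task has a \emph{watermark}, an \emph{adversarial defense} or a
\emph{transferable attack}. We give a short, self-contained proof with the same
or better sizes and constants. One fixed learner supplies the model in every
scheme. Undetectability comes from sending ordinary data most of the time. A
greedy procedure then produces either a defense or a short list of attacks, and
only unremovability is left to calculate. The trichotomy holds at every
sufficiently large input length.
\end{abstract}

\section{Introduction}

The owner of a classifier can watermark it with queries that look ordinary but
that a thief will answer incorrectly. An adversarial defense aims to recognize
exactly such queries. \citet{GTNP} made this tension into a theorem by adding a
third possibility: ordinary-looking queries on which every efficient party
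fails.

Their proof uses a zero-sum game. Alice chooses a model and queries, Bob chooses
answers and a detection bit, and the payoff combines the error of the model, the
error of the answers and the detection bit over two experiments. The minimax
theorem gives an equilibrium, and a theorem of \citet{LY} turns it into small
circuits. Completeness, soundness, correctness, unremovability and
undetectability are then recovered one at a time, each by analyzing a different
deviation from the equilibrium.

\subsection{Our Contributions}

We reprove their main result \citep[Theorem~1, formally Theorem~5]{GTNP} from
first principles. The proof is arranged so that:

\begin{center}
\emph{Four of these five properties hold by construction.\\
Only unremovability needs an estimate.}
\end{center}

\paragraph{Correctness.} Nobody chooses the model. It is always the output of
the given learner.

\paragraph{Undetectability.} The theorem permits a distinguishing advantage of
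$19/48$. Alice attacks with probability at most $19/48$ and otherwise sends
fresh data. Distinguishers therefore play no part in the argument, and the bound
holds even for unbounded ones. As in the original theorem, the advantage is a
constant and is not negligible.

\paragraph{Completeness and Soundness.} The entries of our matrix are the error
probabilities in the definition of a defense. A mixture of columns with small
entries is thus already a defense.

\paragraph{Two Steps That Disappear.} The original proof derives
undetectability against circuits of size $o(\sqrt S/\log S)$, whereas the
transferable attack needs it against size $S$. It also treats a model of error
$\eps$ as always having error at most $2\eps$ on a random batch, which can fail
with constant probability for small batches. Our proof covers size $S$ and all
batch sizes with no extra step. Two conventions in the statement need care: the
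cost of evaluating a model and the meaning of ``frequency''. We fix them in
Section~\ref{sec:model}, and Appendix~\ref{app:conv} shows that the statement is
false without them.

\section{Related Work}

\subsection{Attacks versus Defenses}

The definitions and the theorem are due to \citet{GTNP}. We also keep three
ideas from their proof: mixing a few small circuits, testing a model against a
second set of answers, and letting uniqueness decide between a watermark and a
transferable attack. Their example of a watermark for bounded VC-dimension
already mixes triggers with fresh data, although their general proof does not.

The closest later result is the dichotomy of \citet[Lemma~18]{GGS}, which has no
watermark alternative and has adjustable constants. It is a different statement.
Its attacks fool defenders of size $o(\sqrt S)$ rather than $S$, and its defenses
need only flag attacks and natural data at different rates.

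\subsection{Sparse Strategies}

Lemma~\ref{lem:lists} is, up to a constant, the sparse minimax theorem of
\citet{Alt} and \citet{LY}. We prove it directly in one paragraph and claim no
novelty for it. The argument is a deterministic form of the potential method of
\citet{GK} for skew-symmetric matrices, applied to von Neumann's symmetrization
of a game \citep[see][]{GKT}. See also \citet{FS} for minimax by multiplicative
weights.

\section{Modeling}\label{sec:model}

We work in the model of \citet{GTNP} and usually suppress the input length $n$.

\subsection{Learning}

A \emph{learning task} $\task$ specifies, for each $n$, a random pair $(\D,h)$,
where $\D$ is a distribution on $\{0,1\}^n$ and $h:\{0,1\}^n\to\{0,1\}$. For a
model $f$, a batch $\xs$ of $q\ge1$ queries and answers $\ys\in\{0,1\}^q$, put
\[
\err(f)=\Prob_{x\sim\D}[f(x)\ne h(x)],\qquad
\err(\xs,\ys)=\tfrac1q\,|\{j: y_j\ne h(x_j)\}|.
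\]
A batch is \emph{natural} if it is freshly drawn from $\D^q$. All parties are
Boolean circuits of fan-in two, each with its own fair coins and independent
samples $(x,h(x))$, $x\sim\D$. Probabilities of success and failure include the
draw of $(\D,h)$. A \emph{learner} with error $\eps$ and confidence $1-\delta$ is
a circuit family that, for all large $n$, outputs $f$ with
$\Prob[\err(f)\le\eps]\ge1-\delta$.

\subsection{Interaction}

Models, including the learner's, belong to an agreed class $\F$ and are sent as
$m$-bit descriptions. The original proof lets all circuits, even the small ones,
compute $f(\xs)$ from $(f,\xs)$ at no cost. We use a weaker convention: this
computation takes $O(S)$ gates, which is the budget of the defense.

\subsection{Frequency}

We show that one of the three schemes exists at \emph{every} large $n$, which is
also what the original proof sets out to show. A scheme exists with
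\emph{frequency} $\alpha$ if the set of lengths at which it exists has upper
density at least $\alpha$. \citet{GTNP} write $\liminf$ in this definition, but
their pigeonhole step requires $\limsup$.

\section{Watermarks, Adversarial Defenses and Transferable Attacks}

The following are the formal definitions at a fixed length $n$. Alice has size
at most $S_\A$, and Bob has size at most $S_\B$ unless stated otherwise. We say
that Bob \emph{fails} if his answers satisfy $\err(\xs,\ys)>2\eps$.

\begin{definition}[\textit{Watermark}]
A $\textsc{Watermark}(S_\A,S_\B,l,c,s)$ is a circuit for Alice that sends
$(f,\xs)$ to Bob and satisfies:
\begin{enumerate}
\item \textbf{Correctness:} $\Prob[\err(f)\le\eps]\ge l$.
\item \textbf{Uniqueness:} Some Bob of size at most $S_\A$ fails with
probability at most $1-c$.
\item \textbf{Unremovability:} Every Bob fails with probability at least $1-s$.
\item \textbf{Undetectability:} For every Bob with a one-bit output, replacing
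$\xs$ by a natural batch changes the probability of output $0$ by at most $s/2$.
\end{enumerate}
\end{definition}

\begin{definition}[\textit{Adversarial Defense}]
A $\textsc{Defense}(S_\A,S_\B,l,c,s)$ is a circuit for Bob that sends $f$ to
Alice, receives $\xs$, accepts or rejects it, and satisfies:
\begin{enumerate}
\item \textbf{Correctness:} $\Prob[\err(f)\le\eps]\ge l$.
\item \textbf{Completeness:} A natural batch is accepted with probability at
least $c$.
\item \textbf{Soundness:} For every Alice,
$\Prob[\xs\text{ is accepted and }\err(\xs,f(\xs))>7\eps]\le s$.
\end{enumerate}
\end{definition}

\begin{definition}[\textit{Transferable Attack}]
A $\textsc{TransfAttack}(S_\A,S_\B,c,s)$ is a circuit for Alice that sends only
$\xs$ to Bob and satisfies:
\begin{enumerate}
\item \textbf{Transferability:} Every Bob fails with probability at least $c$.
\item \textbf{Undetectability:} As for a watermark, with Bob receiving only
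$\xs$.
\end{enumerate}
\end{definition}

\section{Main Result}

We first give the result informally. Appendix~\ref{app:main} contains the exact
statement and the complete proof.

\begin{theorem}[\textit{Main Theorem, informal}]
A task learnable in size $S/2$ has a Watermark of size $S$ or a Defense of size
$O(S)$, secure in either case against size $\sqrt S/\log S$, or it has a
Transferable Attack of size $S$ against size $S$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
Each small answering circuit gives a test: accept a batch if the answers nearly
agree with the learned model. We greedily build a short list of tests and a
short list of attacks. If a random listed test is a Defense, we are done.
Otherwise every test errs often against the listed attacks, so every small
answering circuit fails often. It still fails often enough after we dilute the
attacks with natural data, which makes them undetectable. If some circuit of
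size $S$ answers the diluted queries well, they are a Watermark. If none does,
they are a Transferable Attack.
\end{proof}

\appendix

\section{Main Theorem}\label{app:main}

We begin with the greedy procedure.

\begin{lemma}[\textit{Two short lists}]\label{lem:lists}
Let $M$ be a matrix with $N$ entries, all in $[0,1]$. Let
$0<\gamma\le\frac12$, and let $k\ge\gamma^{-2}\ln N$ be a positive integer.
There are rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$ such that, for every
row $a$ and column $b$,
\[
\frac1k\sum_i M(a,b_i)\le\frac1k\sum_i M(a_i,b)+2\gamma .
\]
\end{lemma}

\begin{proof}
For cells $z=(a,b)$ and $z'=(a',b')$ let $K(z,z')=M(a,b')-M(a',b)$. Give every
cell weight $W(z)=1$ and repeat the following for $i=1,\dots,k$. Since $K$ is
antisymmetric, $\sum_{z,z'}W(z)W(z')K(z,z')=0$, so some cell $z_i=(a_i,b_i)$ has
$\sum_z W(z)K(z,z_i)\le0$. Multiply each $W(z)$ by $1+\gamma K(z,z_i)$. The
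weights stay positive and their sum does not grow, so every final weight is at
most $N$. As $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\[
\gamma\sum_i K(z,z_i)-k\gamma^2\le\ln W(z)\le\ln N\le k\gamma^2 .
\]
Dividing by $k\gamma$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,\frac12)$, $\delta\in(0,\frac1{48})$ and
$S,q:\mathbb N\to\mathbb N$. Put $t=\sqrt S/\log S$ and assume $m+qn=O(t)$.
Suppose that $\task$ has a learner with outputs in $\F$, error $\eps$,
confidence $1-\delta$ and size at most $S/2$. Then, for every sufficiently large
$n$, at least one of the following exists:
\begin{align*}
&\textsc{Watermark}\big(S,\ t,\ l=\tfrac{47}{48},\ c=\tfrac{21}{24},\
 s=\tfrac{19}{24}\big),\\
&\textsc{Defense}\big(t,\ O(S),\ l=\tfrac{47}{48},\ c=\tfrac{13}{24},\
 s=\tfrac{11}{24}\big),\\
&\textsc{TransfAttack}\big(S,\ S,\ c=\tfrac{3}{24},\ s=\tfrac{19}{24}\big).
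\end{align*}
In particular, one of them exists with frequency $\frac13$.
\end{theorem}

This contains Theorem~5 of \citet{GTNP}, in which the learner has size $O(t)$,
the small opponents have size $o(t)$, and the watermark has $l=\frac{10}{24}$.

\begin{proof}
Fix a large $n$. Throughout, $f$ is the output of the learner, so
\emph{correctness} always holds.

An \emph{attack} is a circuit $\A$ of size at most $t$ that maps $f$ to a batch.
Each circuit $\B$ of size at most $t$ that maps $(f,\xs)$ to answers defines a
\emph{test} $\T_\B$, which accepts $\xs$ if and only if $\B(f,\xs)$ and $f(\xs)$
differ in at most $5\eps q$ places. We also count ``always accept'' and ``always
reject'' as tests. Let $M$ have a column for each test, a row for each attack,
and one more row $\Nat$:
\begin{align*}
M(\Nat,\T)&=\Prob[\T\text{ rejects a natural batch}],\\
M(\A,\T)&=\Prob_{\xs\leftarrow\A(f)}
 [\T\text{ accepts }\xs\text{ and }\err(\xs,f(\xs))>7\eps].
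\end{align*}

Each circuit $\A$ or $\B$ has $O(t)$ wires, so after renumbering it reads only
the first $O(t)$ samples and coins. Each wire then has $O(tn)=O(t^2)$ possible
sources, and $M$ has $2^{O(t\log t)}$ entries. Apply Lemma~\ref{lem:lists} with
$2\gamma=\frac{11}{24}-\frac5{11}$ and with $k=O(t\log t)$ a power of two. It
gives rows $\A_1,\dots,\A_k$ and tests $\T_1,\dots,\T_k$. Running $k$ circuits of
size $O(t)$ and selecting one of their outputs takes $O(kt)=o(S)$ gates.

\paragraph{Case 1: $\frac1k\sum_i M(\A,\T_i)\le\frac{11}{24}$ for every row $\A$.}
Bob learns $f$ and applies $\T_i$ for a uniformly random $i$. The row $\Nat$
states \emph{completeness}, and the other rows state \emph{soundness}. Bob
computes $f(\xs)$ once, after which each test has size $O(t)$. This is a Defense
of size $O(S)$.

\paragraph{Case 2: some row has a larger average.}
By the lemma,
\begin{equation}\label{eq:hard}
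\frac1k\sum_i M(\A_i,\T)>\frac5{11}\qquad\text{for every test }\T .
\end{equation}
Let $I=\{i:\A_i\ne\Nat\}$ and $w=1-|I|/k$. The two constant tests give
$w>\frac5{11}$ and $1-w>\frac5{11}$.

Alice learns $f$. With probability $p\in[\frac{25}{64},\frac{19}{48}]$ she sets
$\xs=\A_i(f)$ for a uniformly random $i\in I$, and otherwise she takes a natural
batch. The interval is longer than $\frac1{256}$, so we can make $p/|I|$ a
multiple of $\frac1{256k}$. Then $\log_2(256k)$ fair coins implement her choice
exactly, and her size is at most $S/2+o(S)\le S$.

\emph{Undetectability} holds because $\xs$ can be coupled to equal a natural
batch except with probability $p\le\frac{19}{48}$.

For \emph{unremovability}, let $\B$ have size at most $t$. Let $u$ be its
probability of failure on a natural batch, and $v$ its probability of failure on
$\A_i(f)$ for a uniformly random $i\in I$. If $\B$ does not fail, then by the
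triangle inequality $\T_\B$ accepts when $\err(\xs,f(\xs))\le3\eps$ and rejects
when $\err(\xs,f(\xs))>7\eps$. By Markov's inequality, a natural batch has
$\err(\xs,f(\xs))>3\eps$ with probability at most $\delta+\frac13<\frac9{25}$.
Hence \eqref{eq:hard} for $\T_\B$, together with $w<\frac65(1-w)$, gives
\[
\tfrac5{11}<w\big(u+\tfrac9{25}\big)+(1-w)v
\le\tfrac9{25}w+(1-w)\big(v+\tfrac65u\big).
\]
Subtracting $\frac9{25}$ and using $1-w<\frac6{11}$, we get
$v+\frac65u>\frac9{25}+\frac{11}6\big(\frac5{11}-\frac9{25}\big)=\frac8{15}$.
Since $1-p\ge\frac65p$, the probability that $\B$ fails against Alice is
\[
pv+(1-p)u\ \ge\ p\big(v+\tfrac65u\big)\ >\
\tfrac{25}{64}\cdot\tfrac8{15}=\tfrac5{24},
\]
as required.

If some circuit of size at most $S$, given only $\xs$, fails with probability at
most $\frac3{24}$, then \emph{uniqueness} holds and $(f,\xs)$ is a Watermark. If
there is no such circuit, then \emph{transferability} holds and $\xs$ is a
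Transferable Attack.

\medskip
Finally, three sets that cover all large integers cannot all have upper density
below $\frac13$.
\end{proof}

\section{The Two Conventions Are Necessary}\label{app:conv}

This appendix concerns only the reading of the statement and is not used in the
proof. Take $\eps=\frac18$, $q=1$, $S=n^4$ and $\D$ uniform, and let $\F$ consist
of a single model $f$ at each length. Whenever $h\equiv0$, the constant answer
$0$ rules out Watermarks and Transferable Attacks. The attackers below have size
$O(n)=o(t)$ and, for large $n$, defeat all defenders of size at most $n^5$.

\paragraph{Evaluation Cost Cannot Be Arbitrary.}
Let $h\equiv0$. Each defender determines a function $\varphi(x)$, the
probability that it accepts $x$, and there are $2^{\mathrm{poly}(n)}$ such
functions. Draw $2^{n-3}$ independent uniform points. By Hoeffding's inequality
and a union bound, we can fix them so that the average of every $\varphi$ over
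these points is within $\frac1{24}$ of its average over $\{0,1\}^n$. Let $f$ be
their indicator, so that $\err(f)\le\frac18$. A defender with completeness
$\frac{13}{24}$ accepts one of the points with probability at least $\frac12$,
and the attacker who always sends that point breaks soundness. So none of the
three schemes exists for this $f$.

\paragraph{Frequency Cannot Mean Lower Density.}
Let $f\equiv0$, and divide the lengths into blocks $j!\le n<(j+1)!$. For even
$j$ let $h\equiv0$. For odd $j$ let the values of $h$ be independent
Bernoulli$(\frac1{16})$ bits, so that $\err(f)\le\frac18$ with probability
$1-o(1)$.

In an odd block, the attacker draws $100$ samples and sends the first point
labeled $1$, or the first point if there is none. The polynomially many points
drawn by both parties are distinct with probability $1-o(1)$. Up to that error
we may treat their labels as independent bits that are also independent of the
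points. The query is then uniform and independent of the defender's samples and
the attacker's labels. A defender with completeness $\frac{13}{24}$ therefore
accepts a misclassified query with probability at least
\[
\tfrac{13}{24}\big(1-(\tfrac{15}{16})^{100}\big)-o(1)>\tfrac{11}{24}.
\]
So, for large $n$, Defenses exist only in even blocks and the other two schemes
only in odd blocks. Both unions of blocks have lower density $0$.

\end{document}
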